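\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sech}{sech}

\title{Mean-Field Oscillator Ising Machines on Graphons:\\ A Sharp Convergence Threshold and Trajectories without Limit Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field limit of an Oscillator Ising Machine (OIM) is a gradient flow determined by a graphon $K$ and an injection strength $K_s$. For constant $K$, Venkatakrishnan, Emerick, Bamieh, and Bullo proved that every trajectory accumulates on a nonempty, compact, connected set of fixed points. We show that this fails under arbitrarily small perturbations of $K$. For every constant $K_0>2K_s$ and every $\varepsilon>0$, we construct a graphon with $|K-K_0|\le\varepsilon$ everywhere and a trajectory which has no accumulation point in $L^2$. Along it, all but an $\varepsilon$-fraction of the spins flip infinitely often. We also find the sharp threshold in terms of the maximum weighted degree. If the degree is less than $K_s$, every trajectory converges, whatever the graphon. Trajectories without accumulation points occur at degrees arbitrarily close to $K_s$. Both examples follow from one realization theorem, in which a small set of oscillators steers the others along a prescribed slow, mirror-symmetric path of approximate fixed points. The graphons in the examples are bounded and measurable, and the initial data are specially prepared.
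\end{abstract}

\section{Introduction}

An Oscillator Ising Machine (OIM) searches for spins $\sigma\in\{\pm1\}^N$ with small Ising energy $\frac12\sum_{i,j}A_{ij}\sigma_i\sigma_j$ by running the phase dynamics
\begin{equation}\label{finite}
\dot\theta_i=\sum_jA_{ij}\sin(\theta_i-\theta_j)-K_s\sin(2\theta_i),
\end{equation}
where $A$ is symmetric and $K_s>0$ is the injection strength \cite{WR}. One waits until the phases settle and then reads off the signs of $\cos\theta_i$. For finite $N$ they always do settle, by \L{}ojasiewicz's theorem on analytic gradient flows. The theory has therefore concentrated on the fixed points and their stability; see, e.g., \cite{CBSL}.

For large dense networks it is natural to replace $A$ by a graphon $K(x,y)$ \cite{Med}. Venkatakrishnan, Emerick, Bamieh, and Bullo \cite{VEBB} did this for OIMs. When $K$ is constant, they proved that trajectories are precompact in $L^2$, and hence that each accumulates on a nonempty, compact, connected set of fixed points \cite[Lemmas 3.13 and 3.14]{VEBB}. This step is what turns their classification of fixed points into a description of the long-time dynamics. They propose the extension to other graphons as future work, and they leave open whether trajectories converge. Here we ask how far the compactness statement can be extended.

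The closest earlier work concerns the scalar equation $\partial_tu=-f(u)+\int f(u)$. Its orbits are precompact by a monotonicity argument of Ball and \c{S}eng\"ul \cite{BS}, similar to the one in \cite{VEBB}. Park and Pego \cite{PP} showed that they need not converge: small portions of mass leave an unstable state one after another and push the solution back and forth along a curve of equilibria. We borrow this idea of delayed release. Their solutions still have compact, nonempty limit sets, and to destroy compactness we must also reorder a fixed fraction of the oscillators infinitely often. Loss of compactness is known in a nonlocal model of fine structure \cite{BHJPS}, where it is driven by an energy with no minimizer. In the opposite direction, weakly coupled bistable units can be studied by continuation from the uncoupled system \cite{MS}, and they do not coarsen \cite{DGS}. Our positive result follows that pattern, and its new feature is the optimal constant.

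Our contributions are as follows. Let $D(K)=\esssup_x\int|K(x,y)|\dd y$ be the maximum weighted degree.
\begin{enumerate}
\item \textbf{OIMs.}
\begin{enumerate}
\item For any graphon with $D(K)<K_s$, every trajectory converges. We also list all fixed points and show that the directional local minima are exactly the binarized ones (Theorem~\ref{thm:conv}).
\item Every constant $K_0>2K_s$ is a uniform limit of graphons which have a trajectory with no accumulation point (Theorem~\ref{thm:const}). In this range, the exact symmetry assumed in \cite{VEBB} cannot be relaxed to approximate symmetry.
\item For every $D_0>K_s$, some nonnegative graphon with $D(K)<D_0$ has a trajectory with no accumulation point (Theorem~\ref{thm:sharp}). Thus $K_s$ is the degree threshold both for convergence and for the existence of limit points.
\end{enumerate}
\item \textbf{Continuum models.} We give a method for building autonomous mean-field gradient flows with prescribed asymptotics (Theorem~\ref{thm:real}). It applies to slow, mirror-symmetric paths of approximate fixed points, and it needs no stability or hyperbolicity of the path.
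\end{enumerate}
Section~\ref{sec:conc} discusses what the examples leave open. The one long proof is in Appendix~\ref{app}.

\section{Mean-Field Model and Problem Description}

Let $\I$ be an atomless standard probability space. Any such space may be identified with $[0,1]$, so we use whichever one is convenient. A \emph{graphon} is a bounded, symmetric, measurable function $K:\I\times\I\to\R$. The Lagrangian model of \cite{VEBB} evolves a phase function $\theta\in\Theta=L^2(\I;\T)$ by
\begin{equation}\label{dyn}
\partial_t\theta(x)=\int K(x,y)\sin(\theta(x)-\theta(y))\dd y-K_s\sin(2\theta(x)).
\end{equation}
This is the $L^2$ gradient flow of
\[
E(\theta)=\frac12\iint K(x,y)\cos(\theta(x)-\theta(y))\dd x\dd y-\frac{K_s}2\int\cos(2\theta(x))\dd x .
\]
We call $h(x)=\int K(x,y)e^{i\theta(y)}\dd y$ the \emph{field} at $x$. The coupling term in \eqref{dyn} equals $\operatorname{Im}(e^{i\theta(x)}\overline{h(x)})$. A state is \emph{binarized} if it takes values in $\{0,\pi\}$. Such a state is a fixed point for every $K$.

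We use the following facts from \cite[Section 3]{VEBB}, whose proofs there apply to all graphons. The gradient $\nabla E$ is bounded and Lipschitz, \eqref{dyn} is globally well posed, and $\nabla E(\theta(t))\to0$ in $L^2$ along every trajectory. The Hessian is
\begin{equation}\label{hess}
(\nabla^2E(\theta)p)(x)=2K_s\cos(2\theta(x))\,p(x)-\int K(x,y)\cos(\theta(x)-\theta(y))\,(p(x)-p(y))\dd y .
\end{equation}
A fixed point is a \emph{directional local minimum} if it locally minimizes $E$ on every line through it. For this it is necessary that the Hessian be positive semidefinite, and sufficient that it be uniformly positive definite.

\begin{problem}
Under which conditions on $K$ and $K_s$ does every trajectory of \eqref{dyn} have an accumulation point in $\Theta$ as $t\to\infty$?
\end{problem}

\section{Convergence below the Threshold}

In this section we assume $D:=D(K)<K_s$. We first count the fixed points, and then show that each trajectory selects one of them. Fix $\alpha_0\in(0,\pi/4)$ with $K_s\sin2\alpha_0>D$, and define four disjoint arcs $U_j=j\pi/2+[-\alpha_0,\alpha_0]$, $j\in\mathbb Z_4$. A fixed point satisfies $K_s|\sin2\theta|\le D$. Hence $\theta(x)\in U_{j(x)}$ almost everywhere for a measurable function $j:\I\to\mathbb Z_4$, which we call its \emph{label}.

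\begin{lemma}\label{lem:label}
Every measurable $j:\I\to\mathbb Z_4$ is the label of exactly one fixed point.
\end{lemma}

\begin{proof}
At a fixed point $\theta$, put
\[
c(x)=\int|K(x,y)\cos(\theta(x)-\theta(y))|\dd y,\qquad s(x)=\int|K(x,y)\sin(\theta(x)-\theta(y))|\dd y .
\]
The triangle inequality in $\R^2$ gives $c^2+s^2\le D^2$. The fixed point equation gives $s\ge K_s|\sin2\theta|\ge D|\sin2\theta|$. Therefore
\begin{equation}\label{dom}
c(x)\le D\,|\cos2\theta(x)| .
\end{equation}
By \eqref{hess}, $\nabla^2E(\theta)=2K_s\cos(2\theta)(\mathrm{Id}-N)$ for an operator $N$ of norm at most $D/K_s<1$ on $L^\infty$. Since $|\cos2\theta|\ge\cos2\alpha_0$, the Hessian is invertible on $L^\infty$, with a bound independent of the fixed point.

The same bound holds for all the graphons $\lambda K$, $0\le\lambda\le1$. The gradient is a smooth function of $(\lambda,\theta)\in[0,1]\times L^\infty$ with bounded first and second derivatives. The implicit function theorem thus applies with a uniform step in $\lambda$, and every fixed point lies on a unique continuous branch over $[0,1]$. The arcs are separated, so the label is constant along a branch. At $\lambda=0$ the only fixed point with label $j$ is $j\pi/2$.
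\end{proof}

\begin{theorem}\label{thm:conv}
If $D(K)<K_s$, then every trajectory of \eqref{dyn} converges in $\Theta$ to a fixed point. A fixed point is a directional local minimum if and only if it is binarized.
\end{theorem}

\begin{proof}
Outside the interiors of the four arcs, an oscillator moves toward the nearer of $0$ and $\pi$ with speed at least $K_s\sin2\alpha_0-D$. So each oscillator $x$ eventually remains in a single arc $U_{j(x)}$.

Let $t_n\to\infty$. The integral operator with kernel $K$ is compact. Along a subsequence, the fields therefore converge almost everywhere to some $h$ with $|h|\le D$, and $\nabla E(\theta(t_n))\to0$ almost everywhere. For almost every $x$, each limit point of $\theta(t_n,x)$ is then a zero in $U_{j(x)}$ of
\[
\phi\mapsto\operatorname{Im}(e^{i\phi}\overline{h(x)})-K_s\sin2\phi .
\]
This trigonometric polynomial has at most four zeros and changes sign on each arc, so it has exactly one zero in each. Hence $\theta(t_n)$ converges almost everywhere, and in $\Theta$, to a fixed point with label $j$. By Lemma~\ref{lem:label} the limit does not depend on the sequence. This proves convergence.

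At a binarized state, \eqref{hess} gives $\langle p,\nabla^2E\,p\rangle\ge2(K_s-D)\|p\|_{L^2}^2$. If a fixed point is not binarized, then by Lemma~\ref{lem:label} its label is odd on a set $O$ of positive measure. For $p=\mathbf 1_O$, \eqref{dom} gives $\langle p,\nabla^2E\,p\rangle\le(D-2K_s)\int_O|\cos2\theta|<0$.
\end{proof}

\section{Realization of Prescribed Paths}

We now develop the tool behind both examples. We first describe a symmetric reduction of the dynamics, and then state the realization theorem. By rescaling time and $K$, we take $K_s=1/2$ in this section and in all remaining proofs.

\subsection{Mirror-Symmetric States}

Let $(J,\nu)$ be an atomless standard probability space and let $0<\beta<1$. The \emph{bulk} is a subset $B=J\times\{+,-\}$ of $\I$, in which each copy of $J$ carries the measure $\beta\nu/2$. Let $K_B$ be a bounded symmetric kernel on $B$ which is invariant under exchanging the two copies. We consider states of the form $\theta(x,\pm)=\pm\vartheta(x)$. We fix a measurable sign $\varsigma:J\to\{\pm1\}$ and use the coordinate $\varphi\in X:=L^\infty(J)$ defined by
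\[
\vartheta=\varsigma\arccos(\tanh\varphi).
\]
We write $\|\cdot\|$ for the norm of $X$ and $\langle f,g\rangle=\int_Jfg\dd\nu$. Since $\dot\varphi=-\dot\vartheta/\sin\vartheta$, the bulk in isolation obeys $\dot\varphi=F(\varphi)$, where
\begin{equation}\label{F}
F(\varphi)(x)=\cos\vartheta(x)-\frac1{\sin\vartheta(x)}\int_BK_B((x,+),y)\sin(\vartheta(x)-\theta(y))\dd y .
\end{equation}
If the rest of the network exerts the same real field $f(x)$ on $(x,+)$ and $(x,-)$, the equation becomes $\dot\varphi=F(\varphi)-f$. Likewise, any oscillator whose total field $f$ is real obeys
\begin{equation}\label{ueq}
\dot u=(1-u^2)(u-f),\qquad u=\cos\theta .
\end{equation}
An oscillator at $0$ or $\pi$ does not move in a real field.

\subsection{The Realization Theorem}

\begin{definition}
A continuous, piecewise $C^1$ path $\varphi^*:[t_0,\infty)\to X$, with $u^*=\tanh\varphi^*$, is \emph{admissible} if the following hold.
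\begin{enumerate}
\item[(A1)] $F$ is Lipschitz on the unit ball around $\varphi^*(t)$, with a constant $\Lambda\ge1$ independent of $t$.
\item[(A2)] $t\,\|\dot u^*(t)\|\to0$ as $t\to\infty$.
\item[(A3)] $\dot\varphi^*-F(\varphi^*)=b+\tilde b$, where $b$ is continuous and piecewise $C^1$, $b(t)\to0$, and $\|\dot b(t)\|+\|\tilde b(t)\|=O(t^{-2})$.
\end{enumerate}
\end{definition}

The defect $b$ may be of order $1/t$. This is not integrable, which allows admissible paths of infinite length.

\begin{theorem}\label{thm:real}
Let $\varphi^*$ be admissible, and let $K_1$ be a constant such that
\begin{equation}\label{fieldcond}
\limsup_{t\to\infty}|\beta K_1\langle1,u^*(t)\rangle|\le1 .
\end{equation}
For every $\varepsilon>0$ there is a graphon $K$, equal to $K_B$ on $B\times B$ and within $\varepsilon$ of $K_1$ elsewhere, and a solution of \eqref{dyn} on a time interval $[T_1,\infty)$, with the following properties.
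\begin{enumerate}
\item[(a)] On $B$ the solution is mirror-symmetric, and $\|\varphi(t)-\varphi^*(t)\|=O(t^{-2})$.
\item[(b)] On $\I\setminus B$ it converges almost everywhere to a binarized state with equal masses at $0$ and $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The idea is as follows. Equation \eqref{ueq} has an unstable state $u=f$ when $|f|<1$. An oscillator can be prepared so that it follows this state until a chosen time $s$ and then falls to $u=\pm1$. We call it a \emph{clock}. A clock coupled unevenly to the bulk delivers a small step input, at time $s$, with any desired dependence on $x$. Superposing such steps produces the force $b$, up to an error. Because the path may be unstable, this error must be corrected. We therefore also build into the couplings the output of a high-gain feedback law, evaluated on the trajectory being constructed. The graphon and the trajectory are then found together as the fixed point of a contraction, which also accounts for the action of the bulk on the clocks.

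\section{Trajectories without Accumulation Points}

Both examples use a curve of fixed points on which one cluster travels between two others and merges with each in turn. After every merger we choose afresh which oscillators travel next. We describe this choice first, and then treat the two graphons.

\subsection{An Itinerary That Forgets Its Past}

Fix $q\in(0,1)$ and put $p=(1-q)/2$. Let $J_0=\{0,1\}^{\mathbb Z}$ carry independent coins, each equal to $1$ with probability $\pi_0=q/(p+q)$. Define $\xi_n=(-1)^m$, where $m$ is the largest index $m\le n$ whose coin equals $1$. Then $\xi_n=(-1)^n$ with probability $1/(2-\pi_0)=p+q$. We have $\xi_{n+1}\ne\xi_n$ exactly when $\xi_n=(-1)^n$ and coin $n+1$ equals $1$. Thus the sets
\[
M_n=\{\xi_n\ne\xi_{n+1}\},\qquad W_n^+=\{\xi_n=\xi_{n+1}=1\},\qquad W_n^-=\{\xi_n=\xi_{n+1}=-1\}
\]
have measures $q,p,p$. Almost every point lies in infinitely many $M_n$.

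\begin{lemma}\label{lem:tail}
Let $t_n\uparrow\infty$. Suppose that for $t\in[t_n,t_{n+1}]$ the function $u^*(t):J_0\to[-1,1]$ is constant on each of $M_n$, $W_n^+$, $W_n^-$, and that $\pm u^*(t)\ge1/2$ on $W_n^\pm$. Then $u^*(t)$ has no accumulation point in $L^2(J_0)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Fix $N$. For $n\ge N$, the pair $(\xi_n,\xi_{n+1})$ is determined by the coins with index at least $N$, except on an event of probability $(1-\pi_0)^{n-N+1}$. An accumulation point is therefore measurable with respect to these coins, for every $N$. By Kolmogorov's zero--one law it is constant. But $u^*(t)$ has distance at least $\sqrt p/2$ from every constant.
\end{proof}

\subsection{Nearly Constant Graphons}

\begin{theorem}\label{thm:const}
Let $K_0>2K_s$ and $\varepsilon>0$. There is a graphon with $|K-K_0|\le\varepsilon$ everywhere and a trajectory of \eqref{dyn} which has no accumulation point in $\Theta$. Moreover, there are times $t_n\to\infty$ such that:
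\begin{enumerate}
\item[(a)] $\theta(t_n)$ is at distance $o(1)$ from a binarized state with mean spin $(-1)^n\,2K_s/K_0$;
\item[(b)] for all $x$ in a set of measure at least $1-\varepsilon$, the sign of $\cos\theta(t_n,x)$ changes infinitely often.
\end{enumerate}
\end{theorem}

The two mean spins in (a) are the endpoints of the stability interval found for the constant graphon in \cite[Theorem 5.3]{VEBB}.

\begin{proof}
With $K_s=1/2$ we have $K_0>1$. Choose $\beta\in[1-\varepsilon,1)$ with $\beta K_0>1$. Take $q=1/(\beta K_0)$, $J=J_0$, $\varsigma=1$, and $K_B=K_1=K_0$. Then
\[
F(\varphi)=\tanh\varphi-q^{-1}\langle1,\tanh\varphi\rangle .
\]
This map is odd and globally Lipschitz, so (A1) holds.

\emph{The path.} Write $\ell=\log t$ and $\ell_n=\log t_n$. Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Start from $\ell_0=3$ and $R_0=0$. Given $\ell_n$ and $R_n\ge0$, put $t_n'=\exp(\ell_n^2)$ and define, for $t\ge t_n$,
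\begin{gather*}
\psi(t)=\Big[2\chi\Big(\frac{\log\ell}{\log\ell_n}-1\Big)-1\Big]\ell,\qquad
R_n'=R_n+\int_{t_n}^{t_n'}(1+\tanh\psi),\\
v_1(t)=\int_{t_n}^t(1-\tanh\psi),\qquad
v_2(t)=\Big[R_n+\int_{t_n}^{\min(t,t_n')}(1+\tanh\psi)\Big]\,\chi\Big(\frac{\ell-\ell_n^2}{1+R_n'}\Big).
\end{gather*}
The integrals are with respect to time. Set $\ell_{n+1}=\ell_n^2+1+R_n'$ and $R_{n+1}=v_1(t_{n+1})$. On $[t_n,t_{n+1}]$ let
\[
(-1)^n\varphi^*=\begin{cases}\psi&\text{on }M_n,\\ \ell+v_1&\text{where }\xi_n=\xi_{n+1}=(-1)^n,\\ -\ell-v_2&\text{where }\xi_n=-(-1)^n.\end{cases}
\]
At $t_n$ we have $(\psi,v_1,v_2)=(\ell,0,R_n)$, and at $t_{n+1}$ we have $(\psi,v_1,v_2)=(-\ell,R_{n+1},0)$. So the pieces join continuously.

\emph{Admissibility.} Off $M_n$ we have $|\varphi^*|\ge\ell$, and so $1-|u^*|\le2t^{-2}$. The two sets $W_n^\pm$ have equal measure. Hence
\[
(-1)^nq^{-1}\langle1,u^*\rangle=\tanh\psi+O(t^{-2}),
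\]
which gives \eqref{fieldcond}. Here and below the constants do not depend on $n$. For $t\ge t_n'$ we have $\psi=-\ell$, so that $1+\tanh\psi\le2t^{-2}$. It follows that $\dot\varphi^*-F(\varphi^*)=b+O(t^{-2})$, where $(-1)^nb$ equals
\[
\dot\psi,\qquad 1/t,\qquad -1/t-\mathbf 1_{t\ge t_n'}\,\dot v_2
\]
on the three sets, respectively. The first two derivatives of $\psi$ with respect to $\ell$ are bounded, and so are those of $v_2$ for $t\ge t_n'$. The function $tb$ is continuous at $t_n'$, and both of its one-sided limits at $t_n$ equal $\xi_n$. Thus $tb$ is a bounded Lipschitz function of $\ell$, which gives (A3).

Off $M_n$, $\dot\varphi^*$ is bounded and $\sech^2\varphi^*\le4t^{-2}$, so $\dot u^*=O(t^{-2})$. On $M_n$ we have $t\dot\psi=\psi/\ell+O(1/\log\ell_n)$, and so
\[
t|\dot u^*|=t|\dot\psi|\sech^2\psi\le1/\ell+O(1/\log\ell_n).
\]
This gives (A2).

\emph{Conclusion.} Apply Theorem~\ref{thm:real}. On $B$, $\cos\theta(t)-u^*(t)\to0$ uniformly. An accumulation point of $\theta(t)$ would thus give one of $u^*(t)$, contrary to Lemma~\ref{lem:tail}. Also $\cos\theta(t_n)-\xi_n\to0$ uniformly on $B$, which gives (b). Finally, the integral of $\xi_n$ over $B$ is $(-1)^n\beta q=(-1)^n/K_0$. Together with Theorem~\ref{thm:real}(b), this gives (a).
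\end{proof}

\begin{remark}
Average this $K$ over an $N\times N$ grid on $[0,1]^2$. The result is a finite OIM \eqref{finite} with $|NA_{ij}-K_0|\le\varepsilon$. Choose initial data converging in $\Theta$ to those above. By Gr\"onwall's inequality, the finite trajectories converge to ours on bounded time intervals. Each of them has finite length in $\Theta$, but ours has infinite length, so these lengths tend to infinity with $N$. The finite-dimensional \L{}ojasiewicz argument used in \cite[Section 3.4]{VEBB} therefore gives no length bound that is uniform in $N$ for such networks.
\end{remark}

\subsection{Sharpness of the Degree Threshold}

\begin{theorem}\label{thm:sharp}
For every $D_0>K_s$ there is a graphon $K\ge0$ with $D(K)<D_0$ and a trajectory of \eqref{dyn} which has no accumulation point in $\Theta$.
\end{theorem}

\begin{proof}
Choose $q$ so close to $1$ that $d:=(1+p)/(2q)<D_0$. This is possible because $d\to1/2=K_s$ as $q\to1$. Let $J=J_0\sqcup J_1$, where $J_0$ has its measure scaled by $1/(1+p)$ and $J_1$ has measure $p/(1+p)$. Fix any $\beta\in(0,1)$. Let $K_B$ be the complete bipartite kernel, equal to $2d/\beta$ between the two copies of $J$ and to $0$ within each. The isolated bulk obeys
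\begin{equation}\label{bip}
\dot\vartheta(x)=d\int_J\sin(\vartheta(x)+\vartheta(y))\dd\nu(y)-\tfrac12\sin2\vartheta(x).
\end{equation}
For $\tau\in[n,n+1]$, put $\omega=\frac\pi2-\frac\pi4\cos\pi\tau$ and
\[
\vartheta^*=\omega\ \text{ on }M_n,\qquad \frac{\pi-\omega}3\ \text{ on }W_n^+,\qquad \pi-\frac\omega3\ \text{ on }W_n^-,\qquad -\frac{\pi+\omega}3\ \text{ on }J_1 .
\]
The last three clusters have equal masses and are equally spaced on the circle, so they contribute nothing to the integral in \eqref{bip}. The right side of \eqref{bip} is therefore $\frac12[\sin(\vartheta+\omega)-\sin2\vartheta]$. This vanishes when $\vartheta=\omega$ or $3\vartheta\equiv\pi-\omega\pmod{2\pi}$. Hence $\vartheta^*$ is a fixed point for every $\tau$.

At $\omega=\pi/4$ the first cluster meets the second, and at $\omega=3\pi/4$ it meets the third. So at $\tau=n$, both adjacent definitions place $\{\xi_n=1\}$ at $(\pi-\omega)/3$ and $\{\xi_n=-1\}$ at $\pi-\omega/3$. Also $\mathrm d\omega/\mathrm d\tau=0$ there. Moreover $|\sin\vartheta^*|\ge\sin(\pi/12)$, with positive sign on $J_0$ and negative sign on $J_1$; we take this sign as $\varsigma$. Thus $\varphi^*$ is a bounded $C^1$ function of $\tau$, with bounded Lipschitz derivative, and $F(\varphi^*)=0$.

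Set $\tau=\log\log t$. Then (A2) holds, and (A3) holds with $b=\dot\varphi^*$ and $\tilde b=0$. Condition (A1) holds because \eqref{F} is Lipschitz on bounded subsets of $X$. Apply Theorem~\ref{thm:real} with $K_1=\varepsilon\le1$, so that \eqref{fieldcond} is automatic. We obtain $K\ge0$ with $D(K)\le d+2\varepsilon$, which is less than $D_0$ for small $\varepsilon$. By Lemma~\ref{lem:tail}, the trajectory has no accumulation point.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Every trajectory of a mean-field OIM converges when the maximum degree is below $K_s$, and no larger constant guarantees even one accumulation point. For repulsive coupling $K_0>2K_s$, the compactness proved in \cite{VEBB} can be destroyed by an arbitrarily small uniform perturbation. A general theory of limit solutions on graphons must therefore restrict the graphon, restrict the initial data, or use a weaker topology.

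The examples have two limitations. First, their initial data are prepared with care, so they say nothing about typical trajectories. Second, their graphons are only bounded and measurable, and we do not know whether compactness can fail for smooth or finite-rank kernels. We also leave open the borderline degree $D(K)=K_s$, as well as uniform perturbations of the constants $K_0\in[K_s,2K_s]$ and $K_0\le-K_s$.

\appendix

\section{Proof of Theorem \ref{thm:real}}\label{app}

Put $m_0=(1-\beta)/4$. Fix $\gamma\in(0,1)$ with $(1-\gamma)|K_1|\le\varepsilon/2$, and then $\delta_0>0$ with $\delta_0\le\varepsilon m_0/2$ and $\gamma+3\delta_0<1$. We will choose a large constant $A$, and after that a large time $T$. Define
\[
a(t)=\gamma\beta K_1\langle1,u^*(t)\rangle,\qquad \eta=\Big(\frac1T+\sup_{t\ge T}t\|\dot u^*(t)\|\Big)^{1/2}.
\]
By (A2), $\eta\to0$ as $T\to\infty$. We always take $T\ge t_0$ so large that $\eta\le1$ and, by \eqref{fieldcond}, $|a|\le\gamma+\delta_0$ on $[T,\infty)$.

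Constants $C$ do not depend on $A$ or $T$. Functions with values in $X$ are Bochner measurable, and differential equations are meant in integral form. We write $\|f\|_{(j)}=\sup t^j\|f(t)\|$, with the supremum over the domain of $f$, and $\avg_\delta$ for the average over $\delta\in[0,\delta_0]$. Weights are moved through convolutions by the inequality
\begin{equation}\label{weight}
t/s\le1+|t-s|/T\qquad(s,t\ge T).
\end{equation}

\subsection{Clock Profiles}

For $r\in(0,2)$ let $\Pi_r(z)=rz(1-z)(2-rz)$, and let $g_r$ solve $\dot g=-\Pi_r(g)$ with $g(0)=1/2$. It decreases from $1$ to $0$, so $k_r=-\dot g_r$ is a probability density on $\R$. The inverse function of $g_r$ is $\tau_r(z)=\int_z^{1/2}\mathrm dz'/\Pi_r(z')$.

Let $\mathcal R=[1-\gamma-3\delta_0,\,1+\gamma+3\delta_0]$, and choose $\alpha>0$ with $3\alpha\le r(2-r)$ on $\mathcal R$. For $r\in\mathcal R$ and $z\in(0,1)$ we have $\Pi_r(z)\ge3\alpha z(1-z)$ and $|\partial_r\tau_r|\le C|\tau_r|$. Since $\partial_rg_r=\Pi_r(g_r)\,(\partial_r\tau_r)(g_r)$, we obtain
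\begin{equation}\label{decay}
|g_r(\tau)-\mathbf 1_{\tau<0}|+|k_r(\tau)|+|\partial_rg_r(\tau)|+|\partial_rk_r(\tau)|\le Ce^{-2\alpha|\tau|}\qquad(r\in\mathcal R).
\end{equation}

Put $\lambda=8\Lambda$ and $G(\tau)=e^{-\lambda\tau}\mathbf 1_{\tau>0}$. Using an approximate identity, fix a real Schwartz function $P$ with $\hat P\in C_c^\infty$ such that
\[
H:=\lambda G-\lambda G*P\quad\text{satisfies}\quad\|H\|_{L^1}\le1/8 .
\]

\begin{lemma}\label{lem:deconv}
For $|a|\le\gamma+\delta_0$ and $\delta\in[0,\delta_0]$ there are real functions $Q_{a,\delta}$, depending continuously on the parameters, such that $Q_{a,\delta}$ and $\partial_aQ_{a,\delta}$ are bounded in the Schwartz space and
\[
\avg_\delta\,k_{1-a-\delta}*Q_{a,\delta}=P .
\]
\end{lemma}

\begin{proof}
Fix $\xi\in\R$. We have $\hat k_r(\xi)=\int_0^1e^{-i\xi\tau_r(z)}\dd z$. Locally uniformly for complex $r$ near $(0,2)$,
\[
\tau_r(z)=-\frac{\log z}{2r}+\frac{\log(1-z)}{r(2-r)}+O(1).
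\]
In a small complex neighborhood of any point of $(0,2)$, the integrand is thus dominated by a multiple of $(z(1-z))^{-1/2}$. So $r\mapsto\hat k_r(\xi)$ is analytic on $(0,2)$.

For $r=1$, the function $v=1-g_1$ solves $\dot v=v(1-v^2)$, and hence $v^2/(1-v^2)$ is a multiple of $e^{2\tau}$. The substitution $y=v^2$ gives a Beta integral,
\[
|\hat k_1(\xi)|=\frac12\Big|\int_0^1y^{-(1+i\xi)/2}(1-y)^{i\xi/2}\dd y\Big|=\frac{|\Gamma(\frac{1-i\xi}2)\,\Gamma(1+\frac{i\xi}2)|}{2\,\Gamma(3/2)}\neq0 .
\]
The zeros of $r\mapsto\hat k_r(\xi)$ are therefore isolated, and we may define
\[
\hat Q_{a,\delta}=\frac{\hat P\;\overline{\hat k_{1-a-\delta}}}{\avg_{\delta'}|\hat k_{1-a-\delta'}|^2}.
\]
The denominator is positive and continuous, so it is bounded below for $\xi\in\operatorname{supp}\hat P$ and $|a|\le\gamma+\delta_0$. The required bounds on derivatives follow from \eqref{decay}.
\end{proof}

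\subsection{Linear Estimates}

Our unknowns are three functions:
\[
w:[T,\infty)\times[0,\delta_0]\to X,\qquad e:[2T,\infty)\to X,\qquad\zeta:[2T,\infty)\to\R .
\]
They will encode the couplings of the clocks, the error $\varphi-\varphi^*$, and the field of the clocks on one another. A function on $[2T,\infty)$ is extended by zero whenever earlier values are needed, after any differentiation. Define
\[
Lw(t)=\int_T^\infty\avg_\delta\,w(s,\delta)\,g_{1-a(s)-\delta}(t-s)\dd s,\qquad \mathcal Qe(s,\delta)=(Q_{a(s),\delta}*e)(s),
\]
for $t\ge2T$ and $s\ge T$.

\begin{lemma}\label{lem:lin}
Let $Z:[2T,\infty)\to X$ tend to $0$ at infinity. Then
\begin{align*}
L(-\dot Z)&=Z+E_1Z,&\|E_1Z\|_{(2)}&\le C\|\dot Z\|_{(2)},\\
L(\lambda\partial_s\mathcal Qe)&=-\lambda P*e+E_2e,&\|E_2e\|_{(2)}&\le CT^{-1}\|e\|_{(2)},
\end{align*}
with linear operators $E_1,E_2$. Also $\|\lambda\partial_s\mathcal Qe\|_{(2)}\le\frac M2\|e\|_{(2)}$ for a constant $M\ge1$ independent of $T$.
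\end{lemma}

\begin{proof}
Write $r=1-a(s)-\delta$. We have
\[
E_1Z(t)=-\int\dot Z(s)\avg_\delta\,[g_r(t-s)-\mathbf 1_{s>t}]\dd s,
\]
so the first bound follows from \eqref{weight} and \eqref{decay}. The last bound follows from Lemma~\ref{lem:deconv}, \eqref{weight}, and $|\dot a(s)|\le C/s$. Similarly $\|\mathcal Qe\|_{(2)}\le C\|e\|_{(2)}$.

For the remaining claim, take $\|e\|_{(2)}\le1$. Integration by parts gives
\[
L(\partial_s\mathcal Qe)(t)=\avg_\delta\Big[-\mathcal Qe(T,\delta)\,g_{1-a(T)-\delta}(t-T)+\int_T^\infty\mathcal Qe(s,\delta)\,\big(\dot a(s)\,\partial_rg_r-k_r\big)(t-s)\dd s\Big].
\]
Since $t-T\ge t/2$, the boundary term is at most $Ce^{-\alpha t}$. The term with $\dot a$ is at most $Ct^{-3}$. In the term with $k_r$, replace $a(s)$ by $a(t)$ in both $Q$ and $k$. This costs at most $Ct^{-3}$, because $|a(s)-a(t)|\le C(1+|t-s|)^2/t$. Extending the integral to all $s\in\R$ then costs at most $Ce^{-\alpha t}$. By Lemma~\ref{lem:deconv}, what remains is $-P*e(t)$.
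\end{proof}

We give triples $(w,e,\zeta)$ the norm $\max(\|w\|_{(2)}/M,\|e\|_{(2)},\|\zeta\|_{(1)})$. Restrict $b$ and $\tilde b$ to $[2T,\infty)$, write $\Delta(e)=F(\varphi^*+e)-F(\varphi^*)$, and consider
\[
\Psi_0(w,e,\zeta)=\big(-\dot b+\lambda\partial_s\mathcal Qe,\ \ G*(\Delta(e)+E_1b-\tilde b)+H*e,\ \ 0\big),
\]
with the second component restricted to $[2T,\infty)$. By (A3) and Lemma~\ref{lem:lin}, there is $\rho\ge1$, independent of $T$, such that $\Psi_0(0)$ has norm at most $\rho/4$. Let $\mathcal B$ be the closed ball of radius $\rho$.

For large $T$ we have $\|e(t)\|\le1$ on $\mathcal B$, so (A1) applies. By \eqref{weight}, for large $T$ the convolutions with $G$ and $H$ have norms at most $2/\lambda$ and $1/4$ with respect to $\|\cdot\|_{(2)}$. Since $2\Lambda/\lambda=1/4$, the map $\Psi_0$ is $\frac12$-Lipschitz on $\mathcal B$. Note that $M$ and $\rho$ have been fixed without reference to $A$.

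\subsection{The Network}

Fix a triple in $\mathcal B$. Clocks are indexed by $\kappa=(s,\delta,\sigma)\in[T,\infty)\times[0,\delta_0]\times\{\pm1\}$. The symbol $\int\mathrm d\kappa$ means integration in $s$, averaging in $\delta$, and summation in $\sigma$. Put $h_\kappa=a(s)+\delta$ and
\[
\mu_\kappa=\frac{A(1+\sigma h_\kappa)}{s^2},\qquad
c_\kappa=\mathbf 1_{\sigma=1}\frac{s^2\,w(s,\delta)}{A(1-h_\kappa^2)}\in X,\qquad
d_\kappa=\frac{\delta-\beta\langle c_\kappa,u^*(s)\rangle}{m_0}.
\]
Since $|h_\kappa|\le\gamma+2\delta_0<1$ and $\|w\|_{(2)}\le M\rho$, we can now fix $A$, independently of $T$, so that $\|c_\kappa\|\le\delta_0/2$ throughout $\mathcal B$.

The set $\I\setminus B$ has three parts.
\begin{itemize}
\item \emph{Clocks.} For each $\kappa$, a mass $\mu_\kappa\dd\kappa$ is split equally between the phases $\pm\arccos u_\kappa(t)$.
\item \emph{Counterweights.} For each $\kappa$, a mass $\mu_\kappa\dd\kappa$ rests at the phase with cosine $-\sigma$.
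\item \emph{Remainder.} The remaining mass, $1-\beta-4A/T$, rests half at $0$ and half at $\pi$. For large $T$, the half at $0$ contains a set $R$ of measure $m_0$.
\end{itemize}
The clock and the counterweight with index $\kappa$ are coupled to $(x,\pm)\in B$ with strength $\gamma K_1+c_\kappa(x)$, and to $R$ with strength $K_1+d_\kappa$. All other couplings outside $B\times B$ equal $K_1$. By the choice of $\gamma$, $\delta_0$, and $A$, this symmetric kernel is within $\varepsilon$ of $K_1$ outside $B\times B$.

If the bulk is mirror-symmetric, all fields outside $B$ are real, so the counterweights and the remainder do stay at rest. With $u=\tanh\varphi$, the full dynamics \eqref{dyn} reduce to
\begin{align}
\dot\varphi&=F(\varphi)+\Phi,\qquad\Phi=\int\mu_\kappa(\gamma K_1+c_\kappa)(\sigma-u_\kappa)\dd\kappa,\label{bulk}\\
\dot u_\kappa&=(1-u_\kappa^2)\big(u_\kappa-\beta\langle\gamma K_1+c_\kappa,u\rangle-m_0d_\kappa-\Xi\big),\qquad\Xi=-K_1\int\mu_\kappa(\sigma-u_\kappa)\dd\kappa.\label{clock}
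\end{align}
We must solve these equations on $[2T,\infty)$ with $\varphi=\varphi^*+e$.

\subsection{Motion of the Clocks}

From now on, saying that a quantity is $\mathcal O(x)$ means that \emph{both its size and its Lipschitz constant as a function on $\mathcal B$} are at most a constant times $x$. This constant may depend on $A$, but not on $T$, $t$, or $\kappa$. Such bounds multiply in the usual way.

Define
\begin{align*}
r_\kappa(t)&=1-\sigma\big(a(t)+\delta+\beta\langle c_\kappa,u^*(t)-u^*(s)\rangle\big),\\
f_\kappa(t)&=\beta\langle\gamma K_1+c_\kappa,\ \tanh(\varphi^*(t)+e(t))-u^*(t)\rangle+\eta\,\zeta(t).
\end{align*}
If $\Xi$ is replaced by $\eta\zeta$, the field in \eqref{clock} equals $\sigma(1-r_\kappa)+f_\kappa$. We let $u_\kappa$ be the solution of this modified equation on $[T,\infty)$ with $u_\kappa(s)=\sigma(1-r_\kappa(s)/2)$. It stays in $(-1,1)$. Observe that $r_\kappa(t)\in\mathcal R$, and that $r_\kappa(s)=1-\sigma h_\kappa$ does not depend on the unknowns. By the definition of $\eta$,
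\begin{equation}\label{inputs}
r_\kappa=\mathcal O(1),\quad\dot r_\kappa=\mathcal O\Big(\frac{\eta^2}t\Big),\quad r_\kappa(t)-r_\kappa(s)=\mathcal O\Big(\frac{\eta^2(1+|t-s|)^2}t\Big),\quad f_\kappa=\mathcal O\Big(\frac\eta t\Big).
\end{equation}

\begin{lemma}\label{lem:clock}
Let $m_s(t)=t^{-1}e^{-\alpha(t-s)_+}$. For large $T$ and all $t\ge T$,
\[
\sigma-u_\kappa(t)=\sigma r_\kappa(t)\big[g_{r_\kappa(s)}(t-s)+y_\kappa(t)\big],\qquad y_\kappa(t)=\mathcal O(\eta\,m_s(t)).
\]
\end{lemma}

\begin{proof}
Drop the index $\kappa$, and write $r=r(t)$ and $g=g_{r(s)}(t-s)$. The substitution $u=\sigma(1-rz)$ gives
\[
\dot z=-\Pi_r(z)+z\big[\sigma f(2-rz)-\dot r/r\big],\qquad z(s)=1/2 .
\]
So $y=z-g$ solves $\dot y+\Pi_r'(g)y=\mathcal N(y)$ with $y(s)=0$, where
\begin{align*}
\mathcal N(y)={}&\Pi_{r(s)}(g)-\Pi_r(g)+(g+y)\big[\sigma f(2-r(g+y))-\dot r/r\big]\\
&-\big[\Pi_r(g+y)-\Pi_r(g)-\Pi_r'(g)y\big].
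\end{align*}
We have $\Pi_r'(0)=2r\ge3\alpha$ and $\Pi_r'(1)=-r(2-r)\le-3\alpha$. By \eqref{decay}, for $t'$ between $s$ and $t$,
\[
\exp\Big(-\int_{t'}^t\Pi_r'(g)\Big)\le Ce^{-2\alpha|t-t'|}.
\]
The function $\log m_s$ is Lipschitz with constant $\alpha+1/T\le3\alpha/2$. Hence the solution operator of the linear problem, with zero data at $s$, is bounded in the norm $\sup_t|y|/m_s$, uniformly in $s$ and $T$.

The first difference in $\mathcal N$ contains the factor $g(1-g)(r(t)-r(s))$. So \eqref{decay} and \eqref{inputs} show that $\mathcal N(0)$ has norm $\mathcal O(\eta)$. On the unit ball of our norm we have $|y|\le1/T$, and $\mathcal N$ is Lipschitz in $y$ with a constant of order $1/T$. The contraction principle gives a solution whose norm is of order $\eta$.

Finally, take two triples at distance $d$, with solutions $y$ and $\tilde y$. Write the equation for $y-\tilde y$ using the linear part belonging to the first triple. By \eqref{inputs}, the change of parameters in $\mathcal N(\tilde y)$ contributes a source of order $\eta d\,m_s$. The change in $\Pi_r'(g)$ is of order $d$ and multiplies $\tilde y$, so it contributes the same. The remaining term is of order $|y-\tilde y|/T$ and is absorbed. This proves the Lipschitz bound.
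\end{proof}

\begin{lemma}\label{lem:field}
On $[2T,\infty)$ we have $\Phi=Lw+S+Y$, where $S(t)\to0$ as $t\to\infty$ and
\[
\dot S=\mathcal O(\eta^2t^{-2}),\qquad Y=\mathcal O(\eta\,t^{-2}).
\]
Moreover, $\Xi=\mathcal O(\eta^2t^{-1})$.
\end{lemma}

\begin{proof}
Let $V_\kappa$ be $\mu_\kappa$ or $\mu_\kappa c_\kappa$, so that $V_\kappa=\mathcal O(s^{-2})$. Write $g$ and $k$ for $g_{r_\kappa(s)}(t-s)$ and $k_{r_\kappa(s)}(t-s)$. By Lemma~\ref{lem:clock},
\begin{equation}\label{split}
\int V_\kappa(\sigma-u_\kappa)\dd\kappa=\int\sigma V_\kappa r_\kappa(s)\,g\dd\kappa+\int\sigma V_\kappa(r_\kappa(t)-r_\kappa(s))\,g\dd\kappa+\int\sigma V_\kappa r_\kappa(t)\,y_\kappa\dd\kappa .
\end{equation}
We use the bound $\int_T^\infty s^{-2}e^{-\alpha(t-s)_+}\dd s\le C/t$. It shows that the third term is $\mathcal O(\eta t^{-2})$ and that the second term tends to $0$. By \eqref{decay} and \eqref{inputs}, the derivative of the second term is
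\[
\int\sigma V_\kappa\big[\dot r_\kappa(t)\,g-(r_\kappa(t)-r_\kappa(s))\,k\big]\dd\kappa=\mathcal O(\eta^2t^{-2}).
\]

For the first term, note that $\mu_\kappa r_\kappa(s)=As^{-2}(1-h_\kappa^2)$ for both values of $\sigma$. If $V_\kappa=\mu_\kappa c_\kappa$, the first term is therefore exactly $Lw$. If $V_\kappa=\mu_\kappa$, it is independent of the unknowns and equals
\[
A\int_{-\infty}^{t-T}(t-\tau)^{-2}N(a(t-\tau),\tau)\dd\tau,
\]
where
\[
N(a,\tau)=\avg_\delta\,\big(1-(a+\delta)^2\big)\big(g_{1-a-\delta}-g_{1+a+\delta}\big)(\tau).
\]
The two profiles have the same limits at $\pm\infty$, so $|N|+|\partial_aN|\le Ce^{-2\alpha|\tau|}$. This term thus tends to $0$, and for $t\ge2T$ its derivative is $\mathcal O(t^{-3})$, hence $\mathcal O(\eta^2t^{-2})$.

Collect the third terms of \eqref{split} in $Y$, and all other terms except $Lw$ in $S$. This proves the claim about $\Phi$. The field $\Xi$ involves only $V_\kappa=\mu_\kappa$. Integrating the derivative bounds from infinity, and using $1/t\le\eta^2$ in the third term, gives $\Xi=\mathcal O(\eta^2/t)$.
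\end{proof}

\subsection{The Fixed Point}

Put $Z=b-S$ and define
\[
\Psi(w,e,\zeta)=\big(-\dot Z+\lambda\partial_s\mathcal Qe,\ \ G*(\Delta(e)+E_1Z+E_2e+Y-\tilde b)+H*e,\ \ \Xi/\eta\big),
\]
again with the second component restricted to $[2T,\infty)$. By Lemmas~\ref{lem:lin} and~\ref{lem:field}, $\Psi-\Psi_0=\mathcal O(\eta)$ in the norm of triples. Recall that $\Psi_0$ is $\frac12$-Lipschitz on $\mathcal B$ and that $\Psi_0(0)$ has norm at most $\rho/4$. For large $T$, the map $\Psi$ is therefore a contraction of $\mathcal B$ into itself. Let $(w,e,\zeta)$ be its fixed point.

The third component gives $\eta\zeta=\Xi$, so the clocks solve \eqref{clock} on $[2T,\infty)$. The first component and Lemma~\ref{lem:lin} give
\[
Lw=b-S+E_1Z+E_2e-\lambda P*e .
\]
Apply $\partial_t+\lambda$ to the second component, using $H*e=G*\lambda(e-P*e)$. For $t>2T$ we obtain
\[
\dot e=\Delta(e)+E_1Z+E_2e+Y-\tilde b-\lambda P*e=\Delta(e)+\Phi-b-\tilde b .
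\]
By (A3), this says that $\varphi=\varphi^*+e$ solves \eqref{bulk}.

We have thus solved \eqref{dyn} on $[2T,\infty)$ for the time-independent graphon determined by $w$. The bound $\|e(t)\|\le\rho t^{-2}$ is part (a). By Lemma~\ref{lem:clock}, $u_\kappa(t)\to\sigma$ for each $\kappa$, so each clock ends opposite its counterweight. The remainder is balanced by construction. This is part (b). \qed

\end{document}
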